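# The number of outliers and the evaluation complexity of order-value optimization with convex components

Claude

*Autonomous unpublished manuscript*

**Abstract**

Order-value optimization minimizes the $p$th smallest of $m$ functions of $n$ variables, thereby discarding $o=m-p$ of them as outliers. Álvarez and Birgin introduced an approximate optimality condition $C(\delta,\epsilon)$ for this problem and bounded by $O(\delta^{-2}\epsilon^{-2})$ the iterations their method needs to reach it. This paper determines, up to logarithmic factors, how far the number of evaluations can be reduced when the functions are smooth and convex, the feasible set is a box, and the accuracy is high. Let the data be normalized, and let $n\ge5$, $o\ge9$, and $\delta=\epsilon\le(no)^{-40}$. For every $p$, deterministic methods need a constant times $no\log(1/\epsilon)$ evaluations at feasible points, and randomized methods need a constant times $n\sqrt o\log(1/\epsilon)$. This holds even if each evaluation returns all derivatives of all $m$ functions. First-order methods that attain these bounds within factors $O(\log(2m/o))$ and $O(\log^2(2p))$, respectively, are given.

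**Keywords:** Order-value optimization, outliers, evaluation complexity, lower bounds, randomized algorithms.

**Mathematics Subject Classification:** 90C60, 90C26, 68Q17, 68W20.

## 1 Introduction

Given functions $f_1,\dots,f_m$ of $n$ variables and an integer $p$, the order-value function $f$ assigns to $x$ the $p$th smallest of the numbers $f_i(x)$. When $f_i$ measures the misfit of observation $i$, minimizing $f$ fits a model while ignoring $o=m-p$ observations, the outliers. When $f_i$ is a loss under scenario $i$, $f$ is a value-at-risk. In many such applications every $f_i$ is convex. Then $f$ is convex if $o=0$, but in general it is a minimum of $\binom mo$ convex functions.

In [4], the problem was formulated and a descent method was proposed. In [10], global minimization over a polytope was shown to be strongly NP-hard. In [14], convex problems with few violated constraints were solved globally by an enumeration whose exponent grows with $n$. In [3], Álvarez and Birgin defined the condition $C(\delta,\epsilon)$ and, without assuming convexity, bounded the cost of reaching it by $O(\delta^{-2}\epsilon^{-2})$ iterations of $O(|\log\delta|)$ evaluations each. The number of outliers, which exceeds $10^5$ in their experiments, does not appear in that bound.

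Without convexity, a power of $1/\epsilon$ is unavoidable for deterministic methods even with one function of two variables [16]. For general Lipschitz functions, exponential deterministic lower bounds were recently obtained for Goldstein stationarity [8, 12]. At the other extreme, minimizing one nonsmooth convex function on a box takes $\Theta(n\log(1/\epsilon))$ evaluations [15]. We ask how much of this efficiency survives when outliers are discarded. For smooth convex $f_i$ with normalized data, $n\ge5$, $o\ge9$, and $\delta=\epsilon\le(no)^{-40}$, we prove the following bounds, up to absolute constants.

| Methods | Lower bound | Upper bound |
|---|---|---|
| Deterministic | $no\log(1/\epsilon)$ | $no\log(1/\epsilon)\log(2m/o)$ |
| Randomized | $n\sqrt o\log(1/\epsilon)$ | $n\sqrt o\log(1/\epsilon)\log^2(2p)$ |

Thus each outlier costs a deterministic method as much as a whole convex minimization, and randomization replaces $o$ by its square root. The deterministic bounds match up to a constant when a fixed fraction of the functions is discarded, as for the median. Both pairs match up to constants when $p$ is bounded. To our knowledge, no lower bound for this task that grows with $o$ has been published.

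The lower bounds face two obstacles. An evaluation reports on all functions at once, so the method must be prevented from solving many convex problems in parallel. Moreover, $C(\delta,\epsilon)$ holds at saddle points and local maximizers, so placing independent convex problems side by side would create easy solutions.

Several ingredients are borrowed. The convex building block modifies the construction of Nemirovski and Yudin [15], and its analysis follows the string-guessing view of [6]. Local smoothing of hard functions appears in [9]. Hidden paths and adversaries are standard in lower bounds for local search [1, 2, 13, 16]. A convex lower bound was multiplied by a combinatorial factor in [5], for global mixed-integer minimization. Our exchange step is related to the passage between bases with consecutive numbers of violations in [14]. The randomized method uses the sampling idea of [2] and a trade-off between accepted and eliminated elements like that of [11].

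Section 2 states the model and constructs the hard instances. Section 3 proves the lower bounds, and Section 4 presents the methods that nearly attain them. Section 5 discusses what remains open.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_\infty$ for the maximum norm. For a set $P$ and an index $e$, $P+e$ means $P\cup\{e\}$. All constants in $O(\cdot)$ are absolute.

## 2 A family of hard instances

Let $p\ge1$, $o\ge0$, $m=p+o$, and let $f(x)$ be the $p$th smallest of $f_1(x),\dots,f_m(x)$. We study the problem

$$\text{Minimize } f(x)\text{ subject to } x\in\Omega\equiv[-1,1]^n. \tag{1}$$

**Assumption A1.** *Each $f_i$ is convex and continuously differentiable on $\Omega$, with $\|\nabla f_i(x)\|\le1$ and $\|\nabla f_i(x)-\nabla f_i(y)\|\le\|x-y\|$ for all $x,y\in\Omega$.*

Other bounded boxes and other constants reduce to these by scaling the variables, the functions, and the tolerances. Let $I(x,\delta)=\{i:|f_i(x)-f(x)|\le\delta\}$, and let $\mathcal N(x)$ be the normal cone of $\Omega$ at $x$.

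**Definition 2.1** ([3, Definition 3.3]). *A point $x\in\Omega$ satisfies $C(\delta,\epsilon)$ if there are $\nu\in\mathcal N(x)$ and weights $\mu_i\ge0$, $i\in I(x,\delta)$, with sum one, such that*

$$\Big\|\sum_{i\in I(x,\delta)}\mu_i\nabla f_i(x)+\nu\Big\|\le\epsilon. \tag{2}$$

We take $\delta=\epsilon$. The condition weakens as either tolerance grows. Hence, for unequal tolerances, the lower bounds apply with their maximum and the upper bounds with their minimum.

An *evaluation* at $x\in\Omega$ returns the values and gradients of all $m$ functions. In the lower bounds it may also return their derivatives of every order. A method may compute freely between evaluations, and it returns one of the points it has evaluated. This last convention costs at most one evaluation.

**Definition 2.2.** *$T_{\rm det}$ is the least $T$ such that some deterministic method returns a point satisfying $C(\epsilon,\epsilon)$ within $T$ evaluations, on every instance with parameters $n,p,o$ that satisfies Assumption A1. $T_{\rm ran}$ is defined likewise for randomized methods that succeed with probability at least $1/2$ on every such instance.*

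The following assumption is in force until the end of Section 3.

**Assumption A2.** *$n\ge5$, $o\ge9$, and $0<\epsilon\le(no)^{-40}$.*

Let $K=o-1$, and let $H\in\{1,\dots,K\}$ be a path length to be chosen later. Define

$$\begin{gathered}d=\lfloor (n-3)/2\rfloor,\qquad R=\lfloor \tfrac1{12}\log_{48}(1/\epsilon)\rfloor,\qquad M=2\cdot48^R,\qquad N=8KM,\\ E=(2H+3)N,\qquad \rho=1/(100n^2E^3),\qquad Z=200n^3E^6.\end{gathered}$$

Then $d\ge n/6$ and $R\ge3$. Since $E\le80o^248^R$, we have

$$100nZ\le 2\cdot10^4\cdot80^6\,n^4o^{12}48^{6R}\le(no)^{20}\epsilon^{-1/2}\le1/\epsilon. \tag{3}$$

The building block is a convex function of $u\in\mathbb R^d$ whose zeros are expensive to find. We call it a *lock*. Its *nodes* are the pairs $(k,r)$ with $1\le k\le d$ and $1\le r\le R$. Each node has a sign $b_{k,r}\in\{-1,1\}$ and a margin $\xi_{k,r}\in[1/4,1/2]$. Put $c_{k,r}=\sum_{j=1}^{r-1}4^{-j}b_{k,j}$ and $\alpha_r=8M\,12^{-r}$, and define

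$$\begin{aligned}\ell_{k,r}(u)&=\alpha_r\big[b_{k,r}(c_{k,r}-u_k)+4^{-r}\xi_{k,r}\big],\\ \pi_{k,r}(u)&=\alpha_r\big[\,|c_{k,r}-u_k|+4^{-r}\xi_{k,r}\big].\end{aligned}$$

The lock is $\psi(u)=\max\{0,\max_{k,r}\ell_{k,r}(u)\}$. We call $\pi_{k,r}(u)$ the *priority* of the node. Always $\ell_{k,r}(u)\le\pi_{k,r}(u)$. The node is *tight* at $u$ if equality holds, that is, if $b_{k,r}(c_{k,r}-u_k)\ge0$.

**Lemma 2.1.** *(a) The functions $\ell_{k,r}$ and $\psi$ are $M$-Lipschitz in the maximum norm. On $[-1,1]^d$, $0\le\psi\le M$ and $\psi$ has a zero. (b) For all $k$ and $u$, $\pi_{k,1}(u)>\dots>\pi_{k,R}(u)\ge4$.*

*Proof.* We have $\alpha_r\le2M/3$ and $|c_{k,r}|\le1/3$. This gives the Lipschitz constant and, on the cube, $\ell_{k,r}\le\frac23M(\frac43+\frac18)\le M$. At the point with $u_k=c_{k,R+1}$ for all $k$, we have $b_{k,r}(c_{k,r}-u_k)\le-\frac23 4^{-r}$, so every $\ell_{k,r}$ is negative.

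For (b), $\pi_{k,r}\ge\alpha_r4^{-r}/4=2M48^{-r}\ge4$. Since $|c_{k,r+1}-c_{k,r}|=4^{-r}$,

$$\pi_{k,r+1}(u)\le\frac{\alpha_r}{12}\Big[|c_{k,r}-u_k|+\frac98\,4^{-r}\Big]<\pi_{k,r}(u).\qquad\square$$

Write $x=(x_1,z^0,u^0,z^1,u^1)$ with $z^0,z^1\in\mathbb R$ and $u^0,u^1\in\mathbb R^d$, leaving one coordinate unused if $n$ is even. Given locks $\psi_1,\dots,\psi_K$, set

$$\tau(x)=(H+1)N(1+x_1),\qquad D_i(x)=\max\{\psi_i(u^s),\,4M|Kz^s-i|\},\quad s=i\bmod2.$$

On $\Omega$, $\tau$ ranges over $[0,(2H+2)N]$, and $0\le D_i\le N$. Each $D_i$ has a zero in $\Omega$. If $i$ and $j$ have opposite parities, then $\tau$, $D_i$, and $D_j$ depend on disjoint sets of variables.

A *path* is a sequence of distinct indices $i_1,\dots,i_H\in\{1,\dots,K\}$ with $i_t\equiv t\pmod 2$. Put $i_0=0$, and read $D_{i_{-1}}$, $D_{i_0}$, and $D_{i_{H+1}}$ as zero. For $0\le i\le K$ and $0\le t\le H$, let

$$G_i=8E^2(D_i-1)-E,$$
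$$w_t=\max\{D_{i_{t+1}}+\tau-(2t+2)N,\ \ D_{i_{t-1}}-\tau+(2t-1)N\}.$$

We define $K+2=o+1$ convex functions by

$$\begin{aligned} g_{i_t}&=\max\{G_{i_t},\ 8Ew_t-E,\ -1-t-\tau\}&&(0\le t\le H),\\ g_i&=\max\{G_i,\ E\}&&(1\le i\le K,\ i\text{ not on the path}),\\ g_{K+1}&=\tau.\end{aligned} \tag{4}$$

Informally, each function on the path forms a valley that descends as $\tau$ grows. Its front end lies inside the next valley and its rear end inside the previous one. The term $G_i$ conceals the valley until lock $i$ is solved.

Finally, fix a $C^\infty$ probability density $\phi$ supported in $[-1,1]$ with $\int|\phi'|\le2$, and set

$$f_i(x)=\frac1Z\int g_i(x+\rho v)\prod_{k=1}^n\phi(v_k)\,dv\qquad(0\le i\le K+1). \tag{5}$$

The instance consists of these functions and $p-1$ constant functions equal to $-2E/Z$. Let $B(x)=\{y:\|y-x\|_\infty\le\rho\}$.

**Lemma 2.2.** *For all locks and paths, the following hold.*

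*(a) The instance satisfies Assumption A1. The functions (5) are $C^\infty$, $|Zf_i-g_i|\le1/100$, and the value and all derivatives of $f_i$ at $x$ depend only on the restriction of $g_i$ to $B(x)$.*

*(b) For $x\in\Omega$, $f(x)=\min_{0\le i\le K+1}f_i(x)$, and $I(x,\epsilon)$ contains none of the $p-1$ added constants.*

*(c) If $x\in\Omega$, $1\le i\le K$, and $D_i(x)\ge4$, then $g_i=G_i$ on $B(x)$.*

*Proof.* In the maximum norm, $D_i$ is $(N/2)$-Lipschitz and $w_t$ is $(E/2)$-Lipschitz. As $E\ge5N$, each $g_i$ is $E^3$-Lipschitz. Hence $|Zf_i-g_i|\le E^3\rho\le1/100$ and $\|\nabla f_i\|\le E^3/Z\le1$. Averaging preserves convexity. Moving derivatives onto the density gives smoothness, locality, and $\|\partial_k\nabla f_i\|\le2E^3/(\rho Z)=1/n$, so the Hessian has norm at most one. This proves (a).

Part (b) follows from (a), the bound $g_i\ge-E$ on $\Omega$, and $Z\epsilon\le1$. For (c), on $B(x)$ we have $D_i\ge3$, $w_t\le E$, and $\tau\ge-1$. Thus $G_i\ge16E^2-E$ exceeds the other terms in (4). $\square$

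## 3 Lower complexity bounds

We first show that the optimality condition can hold only in the last valley. We then bound the number of locks that a method can solve, and deduce the two lower bounds.

Two consequences of (4) will be used repeatedly. For $x\in\Omega$ and $0\le t\le H$,

$$D_{i_t}(x)\le1\ \text{ and }\ w_t(x)\le0\quad\Longrightarrow\quad g_{i_t}(x)=-1-t-\tau(x), \tag{6}$$

$$g_{i_t}(x)\le E\quad\Longrightarrow\quad D_{i_t}(x)\le2,\quad w_t(x)\le\tfrac14,\quad (2t-1)N-\tfrac14\le\tau(x)\le(2t+2)N+\tfrac14. \tag{7}$$

**Lemma 3.1.** *Let $x\in\Omega$, $\bar g=\min_ig_i(x)$, and $Q=\{i:g_i(x)\le\bar g+1/4\}$. If $i_H\notin Q$, then some $y\in\Omega$ satisfies $g_i(y)\le\bar g-1/4$ for all $i\in Q$.*

*Proof.* Since $\bar g\le\tau(x)\le E-N$, we have $Q\subseteq\{i_0,\dots,i_{H-1},K+1\}$, and (7) applies to every $i_t\in Q$. By the bounds on $\tau$ in (7), $Q$ contains at most two of the $i_t$, and they are consecutive.

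*Case 1: $K+1\notin Q$.* Let $t$ be least with $i_t\in Q$, so that $Q\subseteq\{i_t,i_{t+1}\}$. Suppose that $\tau(x)\ge(2t+2)N-1/2$. Then (7) gives $D_{i_{t+1}}(x)\le3/4$ and

$$w_{t+1}(x)\le\max\{1/4-N,\ 5/2-N\}\le0.$$

By (6), $g_{i_{t+1}}(x)=-2-t-\tau(x)\le g_{i_t}(x)-1<\bar g$, which is impossible. Hence $\tau(x)<(2t+2)N-1/2$.

Choose $y\in\Omega$ with $\tau(y)=(2t+2)N$ and $D_{i_t}(y)=D_{i_{t+1}}(y)=0$. Then $w_t(y)\le0$ and $w_{t+1}(y)\le0$. By (6), both $g_{i_t}(y)$ and $g_{i_{t+1}}(y)$ are at most

$$-1-t-\tau(y)\le g_{i_t}(x)-1/2\le\bar g-1/4.$$

*Case 2: $K+1\in Q$ and $i_t\in Q$ for some $t\ge1$.* Take the largest such $t$, so that $Q\subseteq\{i_{t-1},i_t,K+1\}$. Here $\bar g\ge\tau(x)-1/4\ge-1/4$. Suppose that $\tau(x)\le(2t-1)N+1/2$. Then (7) gives $D_{i_{t-1}}(x)\le3/4$ and

$$w_{t-1}(x)\le\max\{5/2-N,\ 1/4-N\}\le0.$$

By (6), $g_{i_{t-1}}(x)\le-1<\bar g$, which is impossible. Hence $\tau(x)>(2t-1)N+1/2$.

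Choose $y\in\Omega$ with $\tau(y)=(2t-1)N$ and $D_{i_{t-1}}(y)=D_{i_t}(y)=0$. Then $w_{t-1}(y)\le0$ and $w_t(y)\le0$, so $g_{i_{t-1}}(y)$ and $g_{i_t}(y)$ are at most $-1\le\bar g-1/4$. Also $g_{K+1}(y)\le\tau(x)-1/2\le\bar g-1/4$.

*Case 3: $K+1\in Q\subseteq\{0,K+1\}$.* Again $\bar g\ge\tau(x)-1/4$. At every point of $\Omega$ with $\tau\le N$ we have $w_0\le0$, and hence $g_0\le-1$. Therefore $\tau(x)>N$, and any $y\in\Omega$ with $\tau(y)=0$ has the required property. $\square$

**Corollary 3.1.** *If $x$ satisfies $C(\epsilon,\epsilon)$, then $D_{i_H}(x)\le2$.*

*Proof.* By (3), $Z\epsilon\le1/(100n)$. With Lemma 2.2, this gives $I(x,\epsilon)\subseteq Q$. For every $y\in\Omega$, convexity, (2), and $\nu^T(y-x)\le0$ yield

$$\sum_i\mu_if_i(y)\ge f(x)-\epsilon-2\sqrt n\,\epsilon.$$

Hence $\sum_i\mu_ig_i(y)\ge\bar g-5/100$. By Lemma 3.1, $i_H\in Q$. Thus $g_{i_H}(x)\le E$, and (7) applies. $\square$

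Next we simulate the evaluations while disclosing the instance gradually. The simulation knows $i_1$ and learns the rest of the path from an *informer*. Asked about an index $i$, the informer either declares it off the path or gives $t$, $i_{t-1}$, and $i_{t+1}$, where $i=i_t$. We regard a method as defined on all sequences of answers, extending it arbitrarily if necessary.

**Algorithm 3.1:** Let a method that makes at most $T$ evaluations, the locks, $i_1$, and an informer be given. Initially no node is revealed. For each requested point $x\in\Omega$, execute the following steps.

**Step 1.** Call $i\in\{1,\dots,K\}$ *addressed* if $|Kz^s-i|<1/2$, where $s=i\bmod2$. At most two indices are addressed. For each of them, *scan* its lock: reveal the unrevealed nodes one at a time in decreasing order of priority at $u^s$, breaking ties by a fixed order. Stop after the first tight node, or when no node is left.

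**Step 2.** Call an index *opened* once all nodes of its lock are revealed. If at least $H$ indices are opened, *abort*. Otherwise ask the informer about each newly opened index in turn.

**Step 3.** Replace each $\psi_i$ by the maximum of zero and its revealed functions $\ell_{k,r}$. With these replacements, use $G_i$ in place of $g_i$ for every unopened $i\in\{1,\dots,K\}$, and use (4) for the other indices. Answer according to (5).

By Lemma 2.1(b), the nodes of each coordinate $k$ are revealed in the order $r=1,2,\dots$. Thus Step 3 uses only revealed signs and margins. We say that a *collision* occurs if a scan stops at a tight node of priority $\bar\pi$ and leaves unrevealed a node of that lock with priority at least $\bar\pi-2M\rho$.

**Lemma 3.2.** *Suppose that a run has no collision, does not abort, and receives replies that agree with some path starting at $i_1$. Then all its answers are the true ones for the instance given by the locks and that path. If, in addition, $i_H$ is never opened, then no evaluated point satisfies $C(\epsilon,\epsilon)$.*

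*Proof.* Consider an evaluated point $x$. We claim that the replacement in Step 3 changes no $D_i$ on $B(x)$, and that $D_i(x)\ge4$ for every unopened $i$.

If $i$ is opened, its lock is unchanged. If $i$ is not addressed, then on $B(x)$ the second term of $D_i$ is at least $2M-1$, while $\psi_i\le M+1$. In the remaining case the scan stopped at a tight node, so $D_i(x)\ge\bar\pi\ge4$. On $B(x)$, the affine function of that node is at least $\bar\pi-M\rho$. In the absence of a collision, every unrevealed affine function is below that value. This proves the claim.

The first assertion now follows from Lemma 2.2(a,c), and the second from Corollary 3.1. $\square$

The margins serve to make collisions unlikely. Without them, a method could arrange ties among many pieces, and one smoothed gradient could disclose many signs.

**Lemma 3.3.** *Let all signs and margins be independent and uniformly distributed. Suppose that $i_1$ and the informer's replies depend only on the questions asked and on randomness independent of the locks. If $T\le dRH/40$, then the probability of a collision or an abort is at most $1/8$.*

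*Proof.* Fix the randomness of the method and of the informer.

To bound the probability of an abort, also condition on all margins. By Lemma 2.1(b), the next node to be revealed is the first unrevealed node of some coordinate. Its identity and the number $c_{k,r}-u_k$ are therefore determined by the signs already revealed. Its own sign is still uniform, so it is tight with conditional probability at least $1/2$. There are at most $2T$ scans, and each reveals at most one tight node. The expected number of revealed nodes is thus at most $4T$. An abort requires $dRH$ revealed nodes, so by Markov's inequality it has probability at most $1/10$.

To bound the probability of a collision, fix a node $\theta$ and condition on all signs and on all margins except $\xi_\theta$. Compare the actual run with the run in which $\xi_\theta=1/4$. The runs coincide as long as $\theta$ is unrevealed in the actual one. Indeed, the answers do not use $\xi_\theta$, and lowering the priority of a node that is not selected changes no selection.

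Consequently, if $\theta$ causes a collision at a given evaluation, then $\pi_\theta(u)\in[\bar\pi-2M\rho,\bar\pi]$, where $u$ and $\bar\pi$ come from the comparison run and do not depend on $\xi_\theta$. As a function of $\xi_\theta$, the priority has slope $\alpha_r4^{-r}\ge16$. Since $\xi_\theta$ is uniform on an interval of length $1/4$, this event has probability at most $M\rho/2$. Summing over $T$ evaluations and $KdR$ nodes, and using $R^2,H,KM\le E$, bounds the probability of a collision by

$$T\,KdR\,M\rho/2\le n^2E^3\rho/2=1/200.\qquad\square$$

**Theorem 3.1.** *There is an absolute constant $c>0$ such that, under Assumption A2 and for every $p\ge1$,*

$$T_{\rm det}\ge c\,no\log(1/\epsilon).$$

*This holds even for $C^\infty$ instances with evaluations that return derivatives of all orders.*

*Proof.* Take $H=\lfloor K/4\rfloor\ge o/8$ and $i_1=1$. Consider a deterministic method that makes at most $T\le dRH/40$ evaluations.

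The informer keeps a partial path $i_1,\dots,i_t$, of which only the last index has not been asked about. When asked about $i_t$, it appends the least index of the opposite parity that has not been asked about, and replies accordingly. It declares any other index off the path.

At most $H-1$ questions are asked, and each parity class has at least $2H$ indices. So the rule is well defined, $t\le H$, and at the end the path can be completed with indices never asked about. In particular, $i_H$ is never asked about.

By Lemma 3.3, some choice of locks produces neither a collision nor an abort. By Lemma 3.2, the method fails on the resulting instance. Hence $T_{\rm det}>dRH/40$. $\square$

**Theorem 3.2.** *There is an absolute constant $c>0$ such that, under Assumption A2 and for every $p\ge1$,*

$$T_{\rm ran}\ge c\,n\sqrt o\log(1/\epsilon).$$

*This holds even for $C^\infty$ instances with evaluations that return derivatives of all orders.*

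*Proof.* Take $H=\lfloor\sqrt{K/8}\rfloor\ge\sqrt o/6$. Choose disjoint sets $J_1,\dots,J_H\subseteq\{1,\dots,K\}$, where $J_t$ consists of $4H$ indices with the parity of $t$. Draw $i_t$ uniformly from $J_t$, independently for each $t$, and draw the locks as in Lemma 3.3. The informer replies truthfully. Let $T\le dRH/40$.

Call a question *lucky* if it concerns a path index that is not $i_1$ and was not named in an earlier reply. Condition on the locks and on the randomness of the method. Before the first lucky question, the known path indices form an initial segment. Each later $i_t$ is uniform on the elements of $J_t$ not yet asked about, of which there are more than $3H$. At most $H-1$ questions are asked, so a lucky one occurs with probability at most $1/3$.

Without a lucky question, $i_H$ can be asked about only after $i_1,\dots,i_{H-1}$, and so it is never asked about. By Lemmas 3.2 and 3.3, the method succeeds with probability at most $1/3+1/8<1/2$ on the random instance. The same then holds on some fixed instance, so $T_{\rm ran}>dRH/40$. $\square$

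## 4 Exchange methods and their complexity

In the hard instances, $f$ is a minimum of only $o+1$ convex functions. We now show that the general case, with $\binom mo$ convex pieces, is harder by at most logarithmic factors. In this section Assumption A1 holds, $0<\epsilon\le1/2$, and $n,p\ge1$ and $o\ge0$ are arbitrary.

Set $\lambda=\epsilon/(2n)$, $\eta=2^{-18}\epsilon^4/n^2$, and $h_i(x)=f_i(x)+\frac\lambda2\|x\|^2$. Each $h_i$ is $\lambda$-strongly convex and $2$-Lipschitz on $\Omega$. For a nonempty $Q\subseteq\{1,\dots,m\}$, let $x_Q$ be the unique solution and $\Phi(Q)$ the optimal value of

$$\text{Minimize }\max_{i\in Q}h_i(x)\text{ subject to }x\in\Omega. \tag{8}$$

The function $\Phi$ is nondecreasing under inclusion.

**Lemma 4.1.** *With $O(n\log(n/\epsilon))$ evaluations, one can deterministically compute and evaluate a point $\tilde x_Q\in\Omega$ such that $\|\tilde x_Q-x_Q\|\le\eta$ and $\mathcal N(x_Q)\subseteq\mathcal N(\tilde x_Q)$.*

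*Proof.* For a continuous convex function with oscillation $V$ on a convex body in $\mathbb R^n$, the center of gravity method attains error at most $V(1-1/\mathrm e)^{j/n}$ after $j$ evaluations of values and subgradients [7, Theorem 2.1]. In (8), $V\le4\sqrt n$, and one evaluation supplies a value and a subgradient.

By strong convexity, $O(n\log(n/\epsilon))$ evaluations give a point within distance $\eta'=\eta/(2n)$ of $x_Q$. Move each of its coordinates that is within $\eta'$ of a bound onto that bound. The new point is within $(1+\sqrt n)\eta'\le\eta$ of $x_Q$, and every bound active at $x_Q$ is active there. $\square$

We call this computation a *solve* of $Q$. It provides

$$\tilde\Phi(Q)=\max_{i\in Q}h_i(\tilde x_Q)\in[\Phi(Q),\Phi(Q)+2\eta],\qquad \gamma(Q)=f(\tilde x_Q)-\max_{i\in Q}f_i(\tilde x_Q).$$

The set $Q$ is *deficient* if $\gamma(Q)>\epsilon/2$, *abundant* if $\gamma(Q)<-\epsilon/2$, and *final* otherwise. The empty set is deficient by convention. A deficient set has fewer than $p$ elements, because $f\le\max_{i\in Q}f_i$ whenever $|Q|\ge p$.

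**Lemma 4.2.** *If $Q$ is final, then $\tilde x_Q$ satisfies $C(\epsilon,\epsilon)$.*

*Proof.* Optimality in (8) gives $\nu\in\mathcal N(x_Q)$ and convex weights $\mu_i$, supported on the indices that attain $\max_{i\in Q}f_i(x_Q)$, such that $\sum_i\mu_i\nabla f_i(x_Q)+\lambda x_Q+\nu=0$. These indices satisfy $|f_i(\tilde x_Q)-f(\tilde x_Q)|\le\epsilon/2+2\eta\le\epsilon$. Moreover, $\nu\in\mathcal N(\tilde x_Q)$, and the norm in (2) at $\tilde x_Q$ is at most $\lambda\sqrt n+\eta\le\epsilon$. $\square$

Both methods below stop as soon as a solved set is final. Suppose that $P\subset Q$, with $P$ deficient and $Q$ abundant. Let $U$ be the set of indices of the $p$ smallest values $f_i(\tilde x_Q)$. Let $S(P,Q)$ consist of $P$ and any $p-|P|$ elements of $U\setminus P$.

**Lemma 4.3.** *For such $P$ and $Q$, $\Phi(S(P,Q))\le\Phi(Q)-8\eta$.*

*Proof.* Since $Q$ is abundant,

$$h_i(x_Q)\le\Phi(Q)-\epsilon/2+2\eta\le\Phi(Q)-\epsilon/4\qquad(i\in U). \tag{9}$$

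This settles the case $P=\emptyset$. Otherwise put $\Delta=\Phi(Q)-\Phi(P)$ and $r=\|x_P-x_Q\|$. Strong convexity gives $\Delta\ge\lambda r^2/2$. Since $P$ is deficient and $2\eta\le\epsilon/2$, we have $f(x_P)\ge\max_{i\in P}f_i(x_P)$. As $|U|=p$, it follows that

$$\Phi(P)\le\max_{i\in U}h_i(x_P)\le\Phi(Q)-\epsilon/4+2r.$$

So $\Delta\ge\epsilon/8$ or $r\ge\epsilon/16$. In both cases $\Delta\ge\epsilon^3/(1024n)$.

Let $\beta=\epsilon/(32n)$ and $y=x_Q+\beta(x_P-x_Q)$. Then $\|y-x_Q\|\le\epsilon/16$, so (9) gives $h_i(y)\le\Phi(Q)-\epsilon/8$ for $i\in U$. For $i\in P$, convexity gives $h_i(y)\le\Phi(Q)-\beta\Delta\le\Phi(Q)-8\eta$. $\square$

Both methods are built from the following procedure, which we call a *round*.

**Algorithm 4.1:** Let a deficient set $P$, a set $S\supset P$ with $|S|=p$, and distinct indices $e_1,\dots,e_k\in S\setminus P$ be given. Put $P_j=P\cup\{e_1,\dots,e_j\}$ for $0\le j\le k$.

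**Step 1** (extension). Solve $P_k$. If it is deficient, set $P\leftarrow P_k$ and end the round.

**Step 2** (exchange). Now $P_0$ is deficient and $P_k$ is abundant. Find by bisection an index $j$ with $P_{j-1}$ deficient and $P_j$ abundant. Set $P\leftarrow P_{j-1}$ and $S\leftarrow S(P_{j-1},P_j)$.

The bisection keeps a deficient left end and an abundant right end, so it needs no monotonicity. A round uses at most $1+\lceil\log_2k\rceil$ solves. We measure progress by two quantities that are never computed:

$$a(P,S)=\big|\{e\notin S:\Phi(P+e)\le\Phi(S)\}\big|\in\{0,\dots,o\},$$
$$\kappa_j=\big|\{e\in S\setminus P_{j-1}:\Phi(P_{j-1}+e)\ge\Phi(P_j)\}\big|\ge1.$$

In $\kappa_j$, $S$ is the set at the start of the round.

**Lemma 4.4.** *No round increases $a(P,S)$. An exchange at position $j$ decreases it by at least $\kappa_j$.*

*Proof.* The set $A=\{e:\Phi(P+e)\le\Phi(S)\}$ contains $S$, so $|A|=p+a(P,S)$. In a round, $P$ does not shrink and, by Lemma 4.3, $\Phi(S)$ does not increase. Hence $A$ gains no element. After an exchange at position $j$, the new value of $\Phi(S)$ is less than $\Phi(P_j)$. Thus all indices counted by $\kappa_j$ leave $A$. $\square$

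**Theorem 4.1.** *Suppose that Assumption A1 holds and $0<\epsilon\le1/2$. A deterministic first-order method finds a point satisfying $C(\epsilon,\epsilon)$ with*

$$O\Big(n(o+1)\log\frac n\epsilon\,\log\frac{2m}{o+1}\Big)$$

*evaluations.*

*Proof.* Start with $P=\emptyset$ and any $S$ of size $p$. Let $\bar k=\lceil p/(o+1)\rceil\le m/(o+1)$, and repeat Algorithm 4.1 with any $k=\min\{\bar k,p-|P|\}$ indices. A set of size $p$ is not deficient, so every extension adds exactly $\bar k$ indices, and there are at most $o$ extensions. By Lemma 4.4, there are at most $o$ exchanges. A final set is therefore found within $2o+1$ rounds. Lemmas 4.1 and 4.2 complete the proof. $\square$

With random indices, one exchange typically removes many elements from $A$. This effect weakens when $p-|P|$ is small, and then a preliminary sampling step is needed. Put $\omega=\max\{2,\lceil\sqrt o\,\rceil\}$, and let $s=p-|P|$ always refer to the current set $P$.

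**Algorithm 4.2:** Initialize $P\leftarrow\emptyset$. Whenever a trial in Step 2 or a round in Step 3 leaves $s\le s_0/2$, go to Step 1.

**Step 1.** Start a new *stage* by setting $s_0\leftarrow s$. If $s_0\ge\omega$, choose any $S\supset P$ with $|S|=p$ and go to Step 3.

**Step 2.** Perform a *trial*: draw $\lceil\omega/s_0\rceil$ indices $e\notin P$ independently and uniformly, solve each $P+e$, and keep an index $e$ with the least $\tilde\Phi(P+e)$. If $P+e$ is deficient, set $P\leftarrow P+e$ and repeat Step 2. Otherwise set $S\leftarrow S(P,P+e)$.

**Step 3.** Execute Algorithm 4.1 with a uniformly random sequence of $k=\lceil s/\omega\rceil$ distinct indices of $S\setminus P$. Repeat Step 3.

**Theorem 4.2.** *Suppose that Assumption A1 holds and $0<\epsilon\le1/2$. Algorithm 4.2 finds a point satisfying $C(\epsilon,\epsilon)$, and its expected number of evaluations is*

$$O\Big(n\sqrt{o+1}\,\log\frac n\epsilon\,\log^2(2p)\Big).$$

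*The same bound holds for $T_{\rm ran}$.*

*Proof.* The set $P$ is always deficient, so $s\ge1$ and there are at most $1+\log_2p$ stages. We show that a stage uses $O(\omega\log(2p))$ solves in expectation, whatever its initial state. Let $a_0$ be the value of $a(P,S)$ when the stage first enters Step 3, and put $a_0=0$ if it never does.

We first bound $a_0$. If $s_0\ge\omega$, then $a_0\le o\le\omega^2$. Suppose that $s_0<\omega$. There are at most $s_0$ trials, which together use at most $2\omega$ solves. In a trial that keeps $e$, let $X$ count the indices $e'\notin P$ with $\tilde\Phi(P+e')<\tilde\Phi(P+e)$. The event $X\ge q$ requires every draw to miss the $\lceil q\rceil$ indices with the least values. Since $m-|P|\le o+s_0\le2\omega^2$, conditionally on the past,

$$\Pr(X\ge q)\le\exp\Big(-\frac q{2\omega^2}\cdot\frac\omega{s_0}\Big)\qquad(q>0).$$

If the trial leads to Step 3, then $a_0\le X$. Indeed, by Lemma 4.3, every $e'$ counted by $a_0$ satisfies

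$$\tilde\Phi(P+e')\le\Phi(S)+2\eta<\Phi(P+e)\le\tilde\Phi(P+e).$$

A union bound over the trials now gives

$$\mathbb E\,a_0\le\int_0^\infty\min\{1,s_0\exp(-q/(2\omega s_0))\}\,dq=2\omega s_0(1+\ln s_0). \tag{10}$$

We next count the rounds in Step 3. Call a round *good* if $\kappa_j>s/(4k)$ for all $j=1,\dots,k$. Given $e_1,\dots,e_{j-1}$, the index $e_j$ is uniform on $s-j+1\ge s/2$ candidates. For any $q\ge0$, at most $q$ candidates give $\kappa_j\le q$, because the one among them with the least value of $\Phi(P_{j-1}+e)$ counts all of them. Hence $\kappa_j\le s/(4k)$ has probability at most $1/(2k)$. Each round is therefore good with conditional probability at least $1/2$.

Throughout the stage $s>s_0/2$. Each extension thus reduces $s$ by more than $s_0/(2\omega)$, so there are at most $\omega$ extensions. Since $k\le s/\omega+1$, an exchange in a good round reduces $a(P,S)$ by more than

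$$\frac s{4k}\ge\frac{\min\{\omega,s\}}8\ge\frac{\min\{\omega,s_0\}}{16},$$

whichever position the bisection finds. Counting also the round that may stop the method, there are at most $\omega+1+16a_0/\min\{\omega,s_0\}$ good rounds. The expected number of rounds is at most twice the expectation of this number.

If $s_0\ge\omega$, this gives $O(\omega)$ rounds of $O(\log(2p))$ solves each. If $s_0<\omega$, then $k=1$, and (10) gives $O(\omega\log(2p))$ rounds of one solve each. Summing over the stages and applying Lemmas 4.1 and 4.2 proves the first assertion. Stopping at twice the bound on the expectation proves the second, by Markov's inequality. $\square$

Under Assumption A2, $\log(n/\epsilon)\le2\log(1/\epsilon)$. Theorems 3.1, 3.2, 4.1, and 4.2 therefore give the table in Section 1.

## 5 Final remarks

For smooth convex components on a box, the polynomial dependence on the tolerances in [3] can be replaced by a logarithmic one. At high accuracy, that logarithm must be multiplied by $no$ for deterministic methods and by $n\sqrt o$ for randomized ones. On this class, access to higher derivatives does not remove these factors.

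Some restriction on $\epsilon$ in terms of $o$ is necessary, since the bound of [3] does not grow with $o$. We have not tried to optimize the exponent 40, and the complexity at moderate accuracy remains open. So do the logarithmic gaps in $m/o$ and $p$, and the dimensions $n\le4$. Finally, the lower bounds concern convex functions known only through evaluations. They say nothing about the arithmetic cost of explicitly given models such as linear regression.
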